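# A Short Proof of the Recourse Cost Bound for Adversarially Robust Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training changes a classifier, and with it the cost of reversing an unfavorable prediction. Krishna, Agarwal, and Lakkaraju bound this change for linear models by comparing two training runs and then two recourse vectors. In this work, we show that their inequality needs neither comparison: it follows in two lines from the nonnegativity of cost. A few more lines give the two-sided form in their appendix, with half the constant. We keep the normalization used in the original proof and correct a sign in one constant, and we show by example that both are necessary. We also give short proofs of their other two cost bounds. Their two validity theorems are false as printed, and we supply a correct sufficient condition.

## 1 Introduction

A model that decides loan applications should resist small manipulations of its input. It should also offer a rejected applicant an affordable change, called a *recourse*, that reverses the decision. It is natural to ask how far training for the first goal can affect the second.

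Krishna, Agarwal, and Lakkaraju (2024), henceforth KAL, study this question in five theorems. We take their Theorem 1 as the main one, since it is the cost bound that depends explicitly on the degree of robustness. Let $\zeta_{\rm NR}$ and $\zeta_{\rm R}$ be the changes prescribed under a non-robust and an adversarially robust linear model. The theorem states that

$$\|\zeta_{\rm NR}\|_2-\|\zeta_{\rm R}\|_2\;\le\; B:=\left|\,\lambda\,\frac{2\|\mathbf w_{\rm NR}\|_2+\Delta}{\|\mathbf w_{\rm NR}\|_2\,(\|\mathbf w_{\rm NR}\|_2-\Delta)}\,\right|. \tag{1}$$

Here $\lambda$ is a parameter of the recourse method, and $\Delta$ is an explicit bound on the distance between the weights $\mathbf w_{\rm NR}$ and $\mathbf w_{\rm R}$.

The original proof solves the adversary's maximization problem, differentiates the robust loss, and unrolls both training runs. A chain of estimates on the resulting sums yields $\Delta$. The proof then bounds $\|\zeta_{\rm NR}-\zeta_{\rm R}\|_2$, inserts upper and lower bounds on $\|\mathbf w_{\rm R}\|_2$, and applies the reverse triangle inequality.

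**Present work.** We bound each cost separately. The non-robust cost alone is already at most $B$, so (1) requires no analysis of training. This also covers the case $\Delta>\|\mathbf w_{\rm NR}\|_2$, which the statement allows but in which the original argument breaks down. For the two-sided bound, we need just one fact about training: each update is a multiple of the current input, with a coefficient in a fixed interval. All proofs are given in full, and none relies on a cited result.

## 2 Related Work

**Algorithmic Recourse.** The recourse objective is due to Wachter et al. (2018). Pawelczyk et al. (2022) solve it for linear scores, and Pawelczyk et al. (2023) apply the solution to linearized wide networks. The latter work and Artelt et al. (2021) bound how far a counterfactual moves when a linear model changes.

**Adversarial Training and Stability.** We use the training scheme of Madry et al. (2018). Its explicit form for logistic regression appears in Goodfellow et al. (2015). Comparing two gradient runs one step at a time is standard; see the growth recursion of Hardt et al. (2016). Our Lemma 1 is an instance of that idea.

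**Intersections between Robustness and Recourse.** Hardy et al. (2023) study recourse costs under adaptive adversarial training, mainly by experiment. The closest work is KAL, and we know of no other proof of (1). Two of our ingredients already occur inside their calculations: the estimate (4) below, and the fact that two sigmoid values differ by at most one. Our contribution is to show that the calculations around them can be removed.

## 3 Preliminaries

**Notation.** Unmarked norms are Euclidean, and $\sigma(t)=1/(1+e^{-t})$. We fix an instance $\mathbf x\in\mathbb R^d$ with label $y\in\{\pm1\}$. The subscripts NR and R refer to the non-robust and robust models. We write

$$a=\|\mathbf w_{\rm NR}\|,\qquad D=\|\zeta_{\rm NR}\|-\|\zeta_{\rm R}\|.$$

**Adversarially Robust Models.** As in KAL, both linear models start from the same weights and take $N$ gradient steps of size $\eta>0$ on the logistic loss of $(\mathbf x,y)$. A step at the perturbed input $\mathbf x+\delta$ is

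$$\mathbf w\leftarrow\mathbf w+\eta\,y\,\sigma\big(-y\,\mathbf w^{\top}(\mathbf x+\delta)\big)\,(\mathbf x+\delta). \tag{2}$$

The non-robust run uses $\delta=0$. The robust run may use any $\delta$ with $\|\delta\|_\infty\le\epsilon$, chosen afresh at each step. KAL's robust run is the case $\delta=-y\epsilon\,\mathrm{sign}(\mathbf w)$. We set

$$\Delta=N\eta\big(\|\mathbf x\|+\epsilon\sqrt d\big).$$

KAL print $y\|\mathbf x\|$ in place of $\|\mathbf x\|$. This is a slip: their derivation gives $\|y\mathbf x\|$, and the printed version can make (1) false (Example 2).

**Score CounterFactual Explanations (SCFE).** A recourse is a point $\mathbf x'=\mathbf x+\zeta$, and its cost is $\|\zeta\|$. Given a score $f$, a target $s$, and $\lambda>0$, SCFE trades off $(f(\mathbf x')-s)^2$ against $\lambda\|\zeta\|^2$.

The *residual* is $m=s-f(\mathbf x)$. We call it *normalized* if $|m|\le1$, which is automatic when scores and target lie in $[0,1]$. KAL use this bound when they replace $|m|$ by $1$ in the proofs of their Theorems 1 and 2. With unrestricted residuals, (1) is false (Example 1).

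## 4 Our Theoretical Analysis

We first prove the main theorem and its two companions (Section 4.1), and then turn to validity (Section 4.2).

### 4.1 Cost Analysis

**Cost of SCFE recourses.** The following lemma is needed only for the two-sided bound.

**Lemma 1** (Distance between the linear weights). $\|\mathbf w_{\rm NR}-\mathbf w_{\rm R}\|\le\Delta$.

*Proof.* By (2), at each step the two runs add $\eta yp\,\mathbf x$ and $\eta yq\,(\mathbf x+\delta)$ for some $p,q\in[0,1]$. Their distance starts at zero and grows in each step by at most $\eta\|(p-q)\mathbf x-q\delta\|\le\eta(\|\mathbf x\|+\epsilon\sqrt d)$. ∎

Next, we recall the recourse to which (1) refers.

**Definition 1** (SCFE recourse for linear models, following KAL). A model with weights $\mathbf w$ and residual $m$ prescribes

$$\zeta=\frac{m\lambda}{\lambda+\|\mathbf w\|^2}\,\mathbf w. \tag{3}$$

The two models may have different residuals.

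**Theorem 1** (Cost difference for linear models). *Let both residuals be normalized, and let $a\notin\{0,\Delta\}$, so that $B$ is defined. Then:*

*(i) $D\le\lambda/a\le B$.*

*(ii) If $\Delta<a$, then also $|D|\le\lambda/(a-\Delta)\le B/2$ and $\|\zeta_{\rm NR}-\zeta_{\rm R}\|\le B$.*

*Proof.* For $\mathbf w\ne0$, (3) gives

$$\|\zeta\|\le\lambda/\|\mathbf w\|. \tag{4}$$

(i) Since $\|\zeta_{\rm R}\|\ge0$ and $|a-\Delta|\le2a+\Delta$,

$$D\;\le\;\|\zeta_{\rm NR}\|\;\le\;\frac\lambda a\;\le\;\frac\lambda a\cdot\frac{2a+\Delta}{|a-\Delta|}\;=\;B.$$

(ii) By Lemma 1, both weight vectors have norm at least $a-\Delta>0$. By (4), both costs lie in $[0,\lambda/(a-\Delta)]$. The claims follow because $B=(2+\Delta/a)\cdot\lambda/(a-\Delta)$. ∎

*Implications:* Part (i) contains KAL's Theorem 1. Its proof works with any nonnegative number in place of $\Delta$, including their printed constant whenever that is nonnegative. It also shows that (1) holds however the second model is trained, so (1) by itself does not establish a trade-off.

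Part (ii) contains the stronger conclusions in their appendix. Those are written without the absolute value in $B$, so they require $\Delta<a$: otherwise they would bound a norm by a negative number. Restoring the absolute value does not remove this requirement (Example 3).

*Scaling:* Formula (3) is linear in $m$. For arbitrary residuals, the theorem therefore holds with every bound multiplied by $\max(|m_{\rm NR}|,|m_{\rm R}|)$. Also, the exact minimizer of $(\mathbf w^\top\zeta-m)^2+\lambda\|\zeta\|^2$ is (3) divided by $\lambda$, as setting the gradient to zero shows. For that recourse, every bound is divided by $\lambda$.

The same argument applies to wide neural networks.

**Definition 2** (SCFE recourse for wide networks, following Pawelczyk et al. 2023 and KAL). Let $K(\mathbf u,\mathbf v)=\mathbf u^\top\mathbf v\,(\pi-\theta)/2\pi$, where $\theta$ is the angle between $\mathbf u$ and $\mathbf v$. For training data $(\mathbf X,\mathbf Y)$ and $\beta>0$, set

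$$\mathbf w=(K(\mathbf X,\mathbf X)+\beta\mathbf I)^{-1}\mathbf Y,\qquad f(\mathbf x)=K(\mathbf x,\mathbf X)^\top\mathbf w.$$

The robust model uses perturbed inputs $\mathbf X_{\rm R}$. With $\bar{\mathbf w}=\nabla f(\mathbf x)$, the recourse for the linearized score is $\zeta=m\bar{\mathbf w}/(\lambda+\|\bar{\mathbf w}\|^2)$.

**Theorem 2** (Cost difference for wide networks). *Let both residuals be normalized and both gradients nonzero. With $\mathrm H$ the harmonic mean,*

$$|D|\le\max\Big(\frac1{\|\bar{\mathbf w}_{\rm NR}\|},\frac1{\|\bar{\mathbf w}_{\rm R}\|}\Big)\le\frac{2}{\mathrm H(\|\bar{\mathbf w}_{\rm NR}\|,\|\bar{\mathbf w}_{\rm R}\|)}.$$

*Proof.* Each cost lies in $[0,1/\|\bar{\mathbf w}\|]$ for its own gradient, which gives the first inequality. The last expression is the sum of the two reciprocals. ∎

*Implications:* The sum in KAL's Theorem 2 can be replaced by a maximum.

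**Cost of C-CHVAE recourses.** This method (Pawelczyk et al. 2020) encodes $\mathbf x$ as $\mathbf z$, finds a point $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|_p\le r$, and returns $\mathbf x'=\mathcal G(\mathbf z')$. Both models share the encoder and the decoder $\mathcal G$.

**Theorem 3** (Cost difference for C-CHVAE). *If $\mathcal G$ is $L_G$-Lipschitz from $\ell_p$ to $\ell_2$, then $|D|\le L_G(r_{\rm NR}+r_{\rm R})$.*

*Proof.* We have $|D|\le\|\mathcal G(\mathbf z'_{\rm NR})-\mathcal G(\mathbf z'_{\rm R})\|\le L_G\|\mathbf z'_{\rm NR}-\mathbf z'_{\rm R}\|_p\le L_G(r_{\rm NR}+r_{\rm R})$. ∎

*Implications:* This is KAL's Theorem 3, with the decoder's output measured in the norm of the cost. The argument is essentially theirs and that of Pawelczyk et al. (2022). It avoids the identity $\mathcal G(\mathbf z)=\mathbf x$ that KAL use.

### 4.2 Validity Analysis

KAL measure the validity of a recourse by $\sigma(\mathbf w^\top\phi)$. For linear models, $\phi=\mathbf x'$, and we put $\Gamma=\Delta$. For wide networks, $\phi=K(\mathbf x',\mathbf X)$ with the model's own training inputs, and we put

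$$\Gamma=\big\|(K(\mathbf X,\mathbf X)+\beta\mathbf I)^{-1}-(K(\mathbf X_{\rm R},\mathbf X_{\rm R})+\beta\mathbf I)^{-1}\big\|_{\rm op}\,\|\mathbf Y\|.$$

In both cases $\|\mathbf w_{\rm NR}-\mathbf w_{\rm R}\|\le\Gamma$, by Lemma 1 and Definition 2 respectively. KAL's Theorems 4 and 5 assert that the non-robust recourse is at least as valid as the robust one whenever

$$|\mathbf w_{\rm NR}^\top(\phi_{\rm NR}-\phi_{\rm R})|\le\Gamma\|\phi_{\rm R}\|. \tag{5}$$

Their proofs run from the conclusion to the hypothesis, and Examples 4 and 5 refute both assertions. The following condition does suffice.

**Theorem 4** (Validity comparison). *If $\mathbf w_{\rm NR}^\top(\phi_{\rm NR}-\phi_{\rm R})\ge\Gamma\|\phi_{\rm R}\|$, then the non-robust recourse is at least as valid as the robust one.*

*Proof.* Cauchy–Schwarz and the hypothesis give $\mathbf w_{\rm R}^\top\phi_{\rm R}\le\mathbf w_{\rm NR}^\top\phi_{\rm R}+\Gamma\|\phi_{\rm R}\|\le\mathbf w_{\rm NR}^\top\phi_{\rm NR}$, and $\sigma$ is increasing. ∎

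## 5 Evaluation on Explicit Examples

This section justifies our hypotheses and corrections. The proofs above do not depend on it.

### 5.1 Setup

Take $d=N=\lambda=1$, $x=y\in\{\pm1\}$, and KAL's choice of $\delta$. Then (3) reads $\zeta=m\,g(w)$, where $g(w)=w/(1+w^2)$ decreases on $[1,\infty)$.

Unless stated otherwise, the initial weight is $c=\ln9$, the radius is $\epsilon=1/2$, and the residual is $m=1-\sigma(wx)$, which is normalized. Writing $b=w_{\rm R}$, we obtain from (2)

$$a=c+\eta/10,\qquad b=c+\eta/8,\qquad\Delta=3\eta/2.$$

### 5.2 Analysis

**Example 1 (Residuals must be bounded).** Let $x=y=\eta=1$ and $m=s-w$. For $s>b$ we have $D=(s-a)g(a)-(s-b)g(b)$. Since $g(a)>g(b)$, this tends to infinity with $s$, whereas $B$ does not depend on $s$.

**Example 2 (The sign in $\Delta$ must be corrected).** Let $x=y=-1$ and $\eta=20c/3$. Then $a=5c/3\in(3.6,3.7)$ and $b=11c/6>4$. The printed constant is $-\eta/2=-2a$, which makes the right side of (1) zero. But $D>0$, because

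$$\sigma(a)g(a)>0.97/4>4/17>\sigma(b)g(b).$$

**Example 3 (The two-sided bound can fail if $\Delta>a$).** Let $x=y=\epsilon=1$. Now $b=c$, $a=c+\eta/10$, and $\Delta=2\eta$. As $\eta\to\infty$, we have $B\to0$ while $D\to-g(c)/10<0$.

**Example 4 (Validity, linear models).** Let $x=y=\eta=1$, with initial weight $-c$. Then $w_{\rm NR}=-c+9/10$ and $w_{\rm R}=-c+81/56$, so both models reject $x$. To two decimals, $x'_{\rm NR}=0.62$ and $x'_{\rm R}=0.67$, and (5) reads $0.07\le1.01$. Yet the non-robust score $-0.80$ is below the robust score $-0.51$.

**Example 5 (Validity, wide networks).** In Definition 2, take one training point, with $X=Y=1$, $X_{\rm R}=1/2$, and $\beta=1/8$. For positive inputs $K(u,v)=uv/2$, so

$$w_{\rm NR}=8/5,\qquad w_{\rm R}=4,\qquad\Gamma=12/5,\qquad f_{\rm NR}(u)=4u/5,\qquad f_{\rm R}(u)=u.$$

At $x=1/2$, with $m=1-f(x)$, the recourses are $x'_{\rm NR}=65/82$ and $x'_{\rm R}=3/4$. Condition (5) reads $137/410\le9/20$, which holds. Yet the non-robust score $26/41$ is below the robust score $3/4$.

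## 6 Conclusion

KAL's main inequality holds because the non-robust cost is at most $\lambda/\|\mathbf w_{\rm NR}\|$ and the robust cost is nonnegative. The two-sided version needs only one more estimate, on a single gradient step. These bounds concern the closed-form recourses that KAL analyze and do not determine the sign of the cost difference. KAL's experimental finding that robust models have costlier recourse is a separate claim, which our results neither prove nor contradict.
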